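# The Price of Skipping Hyperparameter Cross-validation in Bayesian Gaussian Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Sheikh and Coolen proposed choosing the two Wishart hyperparameters of the Bayesian Gaussian classifier by evidence maximization. We determine what this costs for Gaussian data, relative to leave-one-out cross-validation of the predictive log-density. Let the ratio $d/n$ of dimension to class size tend to $c$, with a non-degenerate population spectrum bounded away from zero and infinity. The two methods then agree at every $c$ if the spectrum is an inverse Marchenko–Pastur law, and at only finitely many $c$ otherwise. For large condition number $\chi$, the worst-case price is asymptotic to $\frac{c}{2(1+c)}\log\chi$ nats per dimension. At fixed $n$ and $d$ we solve a family of two-class problems whose covariance matrix approaches one of rank $m$. For $m$ roughly between $dn/(d+n)$ and $n$, the evidence-tuned classifier falls to chance level while the cross-validated one becomes error-free.

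## 1 Introduction

A generative classifier fits a distribution to the training samples of each class, and labels a new vector $x\in\mathbb R^d$ by comparing the fitted densities at $x$. Gaussian class distributions require one $d\times d$ covariance matrix per class, and unless the class size $n$ is much larger than $d$ its estimate must be regularized. The Bayesian remedy is to give the precision matrix a Wishart prior and integrate it out [2, 3]. Two numbers per class remain to be chosen: the scale $k$ and the degrees of freedom $r$ of the prior. When $d$ is comparable to $n$, their influence does not fade as the data-set grows.

These hyperparameters are often set by cross-validation. Sheikh and Coolen [1] instead maximized the evidence, in two variants of the classifier called models A and B. Their experiments gave hyperparameters and error rates broadly similar to the cross-validated ones. This raises the question of when the two methods really agree, and how much can be lost when they do not.

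Empirical Bayes fitting of Wishart priors goes back at least to Chen [4]. Hannart and Naveau [5] observed that it often gives nearly the mean-square optimal shrinkage; see also [6]. Tsukuma [7] derived the equation for $k$ at fixed $r$. Linear shrinkage is known to be Bayes-optimal when the population matrix is itself inverse Wishart [8], so agreement is expected in that case. Likelihood cross-validation [9] was applied to covariance shrinkage in [10, 11]. The evidence is a sum of cross-validation scores over all training set sizes [12], and the two criteria are known to behave differently for smoothing splines [13]. Random matrix theory gives the error of regularized linear discriminant analysis [14]. To our knowledge, none of this work determines where the joint evidence optimum in $(k,r)$ lies for a general high-dimensional population, or how it performs.

In this paper we answer both questions for Gaussian data. Throughout, cross-validation means leave-one-out cross-validation of the predictive log-density; the accuracy-based version used in [1] is not analysed. In the limit $d/n\to c$, for non-degenerate spectra bounded away from zero and infinity, we obtain the following.

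- The two methods share one of their two stationarity equations. The remaining equations are explicit and different (Theorem 1).
- The limiting evidence has a single maximum for every population if $c\ge1/\sqrt3$, but can have two local maxima if $c$ is small (Theorem 2).
- The methods agree for all $c$ when the spectrum is an inverse Marchenko–Pastur law. For any other spectrum they agree for only finitely many $c$ (Theorem 3).
- The worst-case loss grows as $\frac{c}{2(1+c)}\log\chi$ nats per dimension with the condition number $\chi$ (Theorem 4).

The same mechanism affects classification at finite $n$ and $d$ (Theorem 5). For example, let two classes differ only along one direction of vanishing variance, at the scales specified in section 5. Cross-validation separates them once $n\ge d+1$, whereas the evidence-tuned model B stays at chance level while $n\le d(d-1)$.

Section 2 defines the two criteria and section 3 computes their limits. Section 4 compares the resulting hyperparameters. Section 5 treats classification accuracy, and revisits the real-data results of [1]. We end with a discussion.

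## 2 Definitions

### 2.1 Model and objectives

Until section 5 we consider one class, with i.i.d. samples $x_1,\dots,x_n\sim\mathcal N(\mu,\Sigma)$. The matrix $\Sigma$ is deterministic; it is not drawn from the prior. The prior for $\Sigma^{-1}$ is Wishart, with seed matrix $kI$ and $r\ge d$ degrees of freedom. With $\hat X$ the sample mean, put

$$W=\sum_i(x_i-\hat X)(x_i-\hat X)^T,\qquad \Xi=W+k^{-1}I,\qquad s=r+N,$$

where $N=n$ in model A and $N=n-1$ in model B. Up to terms independent of $(k,r)$, the negative log-evidence $\Omega$ of [1] is given by

$$2\Omega=s\log\det(I+kW)-dN\log k-2\log\frac{\Gamma_d(s/2)}{\Gamma_d(r/2)}.\tag{1}$$

The predictive density is

$$f(x)=\Big(\frac{n}{\pi(n+1)}\Big)^{d/2}\frac{\Gamma(\frac{r+n}2)}{\Gamma(\frac{r+n-d}2)\sqrt{\det\Xi}}\Big(1+\frac n{n+1}(x-\hat X)^T\Xi^{-1}(x-\hat X)\Big)^{-\frac{r+n}2}.\tag{2}$$

Model A scores a class by its frequency times $f(x)$. Model B has the additional factor

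$$\exp\Big(\frac d2-\frac{d\,|x+n\hat X|^2}{2(n+1)^2|\hat X|^2}\Big),\tag{3}$$

which does not involve $(k,r)$.

The cross-validation loss is $\Lambda=-n^{-1}\sum_i\log f_i(x_i)$, where $f_i$ is the density (2) built from the samples other than $x_i$. The infima of $\Omega$ and $\Lambda$ need not be attained. We therefore call $(k,r)$ *evidence-tuned* or *cross-validated* if it is any measurable choice that comes within 1 of the corresponding infimum.

### 2.2 Quantities to be computed

Let $W_i$ and $\Xi_i$ be the matrices $W$ and $\Xi$ without sample $i$. Then $W=W_i+y_iy_i^T$, where $y_i=\sqrt{n/(n-1)}\,(x_i-\hat X)$ is $\mathcal N(0,\Sigma)$ and independent of $W_i$. With $T_i=y_i^T\Xi_i^{-1}y_i$ and $s'=r+n-1$,

$$2\Lambda=d\log\frac{\pi n}{n-1}-2\log\frac{\Gamma(s'/2)}{\Gamma((s'-d)/2)}+\frac1n\sum_i\big[\log\det\Xi_i+s'\log(1+T_i)\big].\tag{4}$$

The rank-one update formulae give

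$$\det\Xi=(1+T_i)\det\Xi_i,\qquad \frac1n\sum_i\frac{T_i}{1+T_i}=\frac{{\rm Tr}(W\Xi^{-1})}{n-1}.\tag{5}$$

The Gamma functions are handled with the digamma function $\psi$, which obeys $|\psi(z)-\log z|\le1/z$:

$$2\log\frac{\Gamma_d(s/2)}{\Gamma_d(r/2)}=\sum_{j=0}^{d-1}\int_0^N\!\psi\Big(\frac{s-j-t}2\Big)dt,\qquad 2\log\frac{\Gamma(s'/2)}{\Gamma((s'-d)/2)}=\int_0^d\!\psi\Big(\frac{s'-t}2\Big)dt.\tag{6}$$

### 2.3 The high-dimensional regime

In sections 3 and 4 we make the following assumption. All limits there are in probability.

**(H)** $d/n\to c\in(0,\infty)$. The eigenvalues of $\Sigma$ stay in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges to a law $\nu$ that is not a point mass.

We write $\langle\cdot\rangle$ for averages over $\lambda\sim\nu$, and use the variables

$$q=N/s,\qquad g=Nk,\qquad \tau=g/q=ks.$$

The constraint $r\ge d$ reads $q\le N/(d+N)$, and this bound tends to $p_c=1/(1+c)$.

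For $p\in(0,1)$ define $\kappa=\kappa(p)>0$, and then $D(p)$, by

$$u=\frac{\kappa\lambda}{1+\kappa\lambda},\qquad\langle u\rangle=p,\qquad D(p)=\Big\langle\log\frac{1-p}{1-u}\Big\rangle.\tag{7}$$

Since $dp/d\log\kappa=\langle u(1-u)\rangle\le p(1-p)$, we have

$$D'(p)=p\,\frac{d\log\kappa}{dp}-\frac1{1-p}=\frac p{\langle u(1-u)\rangle}-\frac1{1-p}\ \ge\ 0.\tag{8}$$

The function $D$ is analytic in a neighbourhood of $[0,1]$. Near $p=0$ this follows by using $\kappa$ as coordinate. Near $p=1$ one uses $1/\kappa$, and writes $D=\langle\log(\lambda+1/\kappa)\rangle+\log\langle(\lambda+1/\kappa)^{-1}\rangle$. For small $p$,

$$D(p)=\tfrac12\sigma^2p^2+O(p^3),\qquad \sigma^2=\langle\lambda^2\rangle/\langle\lambda\rangle^2-1>0.$$

We use two standard facts about $W/N$. Its largest eigenvalue stays bounded [16]. Its eigenvalue distribution $\varrho_n$ converges to a law $\varrho$, with mass $\min(1,1/c)$ on $(0,\infty)$, whose Stieltjes transform solves $S(z)=\langle[\lambda(1-c-czS(z))-z]^{-1}\rangle$ [15]. Define

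$$p(g)=\int\frac{g\xi}{1+g\xi}\,d\varrho(\xi),\qquad\Phi(g)=\int\log(1+g\xi)\,d\varrho(\xi),$$

and let $p_n,\Phi_n$ be the same integrals over $\varrho_n$. At $z=-1/g$, the equation for $S$ says that the inverse of $p(g)$ is

$$g(p)=\frac{\kappa(p)}{1-cp},\qquad 0<p<\min(1,1/c).\tag{9}$$

Integrating $d\Phi=p\,d\log g$ with the help of (8) then gives

$$\Phi=D(p)-\log(1-p)+J(p),\qquad J(p)=\int_0^p\frac{cv\,dv}{1-cv}=-p-\frac{\log(1-cp)}c.\tag{10}$$

Finally we introduce

$$\omega(p)=\frac{cp^2}{(1-p)(1-cp)},\qquad h(z)=1+\frac{1-z}z\log(1-z)=\sum_{j\ge1}\frac{z^j}{j(j+1)}.$$

The function $\omega$ increases from 0 to 1 on $[0,p_c]$, and $h$ does so on $[0,1]$.

## 3 The two limiting criteria

### 3.1 The evidence

By (1) and (6), along any admissible sequence $(q,\tau)$ converging in $[0,p_c]\times(0,\infty)$,

$$\frac{2\Omega}{dN}-\log2\ \to\ \mathcal E=\frac{\Phi(q\tau)}q-\log\tau-\int_0^1\!\!\int_0^1\log\big(1-q(t+cv)\big)\,dt\,dv.\tag{11}$$

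At $q=0$ this is read as $\tau\langle\lambda\rangle-\log\tau$. Replacing $\psi$ by the logarithm costs $O(d^{-1}\log d)$, uniformly in $r\ge d$.

The tuned $\tau$ cannot escape to $0$ or $\infty$. The left side of (11) is at least $q^{-1}\Phi_n(q\tau)-\log\tau-o(1)$, which diverges as $\tau\to0$. The term $q^{-1}\Phi_n(q\tau)$ decreases in $q$, and $\varrho$ has mass greater than $p_c$ on $(0,\infty)$. Hence this term is at least $(1+\eta)\log\tau-O(1)$ for some $\eta>0$, which excludes $\tau\to\infty$. So the evidence-tuned $(q,\tau)$ approach the set of minimizers of $\mathcal E$.

At fixed $q>0$, $\mathcal E$ is strictly convex in $\log g$, with derivative $p(g)/q-1$. Its minimum therefore lies on the curve

$$q=p(g).\tag{12}$$

This is the limit of the $k$-equation in [1, 7]. Let $E(p)$ be the value of $\mathcal E$ on this curve. It extends continuously to $p=0$, where it equals the minimum of $\mathcal E$ at $q=0$.

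Differentiating (11) in $q$ at fixed $g$ gives $p^2E'=H-\Phi$, with

$$H=\int_0^1\!\!\int_0^1\frac{p\,dt\,dv}{1-p(t+cv)}=\frac{(1-p-cp)\log(1-p-cp)-(1-p)\log(1-p)-(1-cp)\log(1-cp)}{cp}.$$

Substituting $1-p-cp=(1-p)(1-cp)(1-\omega)$ turns this into $H=p\,h(\omega)-\log(1-p)+J(p)$. By (10),

$$E'(p)=\frac1p\Big[h(\omega(p))-\frac{D(p)}p\Big].\tag{13}$$

In particular $E'(0^+)=-\sigma^2/2<0$. The set $\mathcal P$ of minimizers of $E$ on $[0,p_c]$ is thus a compact subset of $(0,p_c]$.

### 3.2 Cross-validation

Here we let cross-validation search the range $g\le G$, for an arbitrary fixed $G$. By (5) and Jensen's inequality,

$$\frac1n\sum_i\log(1+T_i)\ \ge\ -\log\Big(1-\frac d{n-1}\,p_n(g)\Big).\tag{14}$$

At fixed $g$ the two sides have the same limit. To see this, put $\bar T={\rm Tr}(\Sigma\Xi^{-1})\le dk\|\Sigma\|=O(1)$. Given $W_i$, the variable $T_i$ has variance at most $2dk^2\|\Sigma\|^2=O(1/d)$. Its conditional mean ${\rm Tr}(\Sigma\Xi_i^{-1})$ differs from $\bar T$ by at most $k\|\Sigma\|=O(1/d)$. Hence $n^{-1}\sum_i|T_i-\bar T|\to0$, and (5) gives $\bar T/(1+\bar T)\to cp(g)$.

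By (4) and (6), at fixed $g$ and convergent $q$ with positive limit, we obtain $2\Lambda/d\to\log(2\pi e)+\langle\log\lambda\rangle+\mathcal R$, where

$$\mathcal R=\Phi(g)-\log\tau-\frac{\log(1-cp(g))}{cq}+\frac{1-cq}{cq}\log(1-cq)-\langle\log\lambda\rangle.\tag{15}$$

This extends continuously to $q=0$ at fixed $\tau$.

By (14), the same expression is a lower limit along every sequence converging in $(q,\tau)$. Since $p_n(g)/g$ is bounded below for $g\le G$, (14) also gives $2\Lambda/d\ge\eta\tau-\log\tau-O(1)$ for some $\eta>0$. So the cross-validated $(q,\tau)$ approach the set of minimizers of $\mathcal R$ in the search range.

At fixed $g$, and for $0<q<1/c$,

$$\frac{\partial\mathcal R}{\partial q}=\frac1{cq^2}\log\frac{1-cp(g)}{1-cq}.\tag{16}$$

The minimum over $q$ again lies on the curve (12). By (9) and (10), the value of $\mathcal R$ there is

$$R(p)=J(p)+\Big\langle\log\frac pu\Big\rangle\ \ge\ 0.\tag{17}$$

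Using $d\log u/d\log\kappa=1-u$ and (8), we find

$$R'(p)=\frac{1-p}p\big[\omega(p)-D'(p)\big].\tag{18}$$

The minimum of $\mathcal R$ at $q=0$ is $R(0)=\log\langle\lambda\rangle-\langle\log\lambda\rangle$. Since $R'(0^+)=-\sigma^2<0$, all minimizers of $\mathcal R$ have $q>0$.

### 3.3 Comparison of the two criteria

Let $x_0$ be a new sample, with true density $\varphi$. The vector $y_0=\sqrt{n/(n+1)}\,(x_0-\hat X)$ is $\mathcal N(0,\Sigma)$ and independent of $W$. As above, $y_0^T\Xi^{-1}y_0\to cp(g)/(1-cp(g))$. Both sides increase with $g$ and the limit is continuous, so the convergence is locally uniform and holds at data-dependent hyperparameters. Also $-\frac2d\log\varphi(x_0)\to\log(2\pi e)+\langle\log\lambda\rangle$. Inserting these limits into (2) completes the proof of the following.

**Theorem 1.** *Assume (H), in either model.*

1. *The evidence-tuned $(q,g)$ approach the set $\{(p,g(p)):p\in\mathcal P\}$.*
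2. *The $(q,g)$ cross-validated over $g\le G$ approach the minimizers of $\mathcal R$ on $0<q\le p_c$, $0<g\le G$.*
3. *For both choices, $\frac2d\log[\varphi(x_0)/f(x_0)]-\mathcal R(q,g)\to0$.*
4. *Interior stationary points of both limiting criteria lie on the curve $q=p(g)$, at the solutions of*

$$\text{evidence:}\quad \frac{D(p)}p=h(\omega(p)),\qquad\qquad\text{cross-validation:}\quad D'(p)=\omega(p).\tag{19}$$

The shared equation (12) arises from varying $k$ in the evidence, but from varying $r$ in cross-validation.

As $G\to\infty$, cross-validation attains $\inf\mathcal R$, the infimum being over $0<q\le p_c$ and $g>0$. We therefore define the *price* of evidence maximization as

$$\Delta=\min_{p\in\mathcal P}R(p)-\inf\mathcal R\ \ge\ 0.$$

The additional test log-loss is $\Delta/2$ nats per dimension. We say that the two methods *agree* if $\Delta=0$.

## 4 Phenomenology of the hyperparameters

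### 4.1 Uniqueness of the evidence maximum

We first ask whether the evidence equation in (19) can have more than one solution. Put

$$\ell(z)=-\frac{\log(1-z)}z,\qquad L(z)=\ell(z)-1=\sum_{j\ge1}\frac{z^j}{j+1}.$$

For $0<z<1$ the power series give

$$zh'=L,\qquad z-h=(1-z)L,\qquad \tfrac12z<h\le-\tfrac12\log(1-z).\tag{20}$$

We also need

$$e^{4h/3}\le1+\tfrac43L.\tag{21}$$

Both sides equal 1 at $z=0$, and their logarithmic derivatives are ordered as required if $zL'-L\ge\frac43L^2$. For $j\ge2$, the coefficient of $z^j$ in $zL'-L$ is $(j-1)/(j+1)$. In $\frac43L^2$ it is

$$\frac43\sum_{i=1}^{j-1}\frac1{(i+1)(j-i+1)}\le\frac{2(j-1)}{3j}\le\frac{j-1}{j+1},$$

which proves (21).

We control the population through the single number $w=\langle u^2\rangle/p$. Jensen's inequality for the convex function $\ell$, with weights $u/p$, gives

$$\ell(w)\le\frac{\langle u\,\ell(u)\rangle}p=\ell(p)+\frac{D(p)}p.\tag{22}$$

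Introduce the odds $t=w/(1-w)$, $\alpha=p/(1-p)$ and $\beta=cp/(1-cp)$. Then $\omega=\alpha\beta$, and (8) becomes $D'=t-\alpha\ge0$. As a function of the odds $t$, $\ell$ equals $(1+1/t)\log(1+t)$. Its derivative satisfies

$$\int_0^1\frac{v\,dv}{1+vt}\ \ge\ \frac1{2+4t/3},$$

by Jensen's inequality with weight $2v\,dv$.

Now let $p<p_c$ be a zero of $E'$, and evaluate $h$ and $L$ at $\omega(p)$. By (22),

$$h\ge\ell(w)-\ell(p)\ge\frac34\log\frac{t+3/2}{\alpha+3/2}.$$

Together with (21) this yields $D'\le(2+\frac43\alpha)L$. On the other hand $p\,\omega'/\omega=2+\alpha+\beta$, so $[p\,h(\omega)]'=h+(2+\alpha+\beta)L$. By (20) we have $h>(1-\omega)L$, and therefore

$$[p\,h(\omega)-D]'\ \ge\ h+\Big(\beta-\frac\alpha3\Big)L\ >\ \Big(1-\omega+\frac\omega\alpha-\frac\alpha3\Big)L.$$

The last bracket is affine in $\omega$. It is nonnegative at $\omega=0$ and at $\omega=1$ if $\alpha\le\sqrt3$. Since $\alpha<1/c$, for $c\ge1/\sqrt3$ every zero of $E'$ is a crossing from negative to positive, and there can be at most one.

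Some restriction on $c$ is necessary. Take $\nu=\theta\delta_1+(1-\theta)\delta_\epsilon$, with $\theta=1-10c/19$. As $\epsilon\to0$ at fixed $p<\theta$, we have $D(p)\to\log(1-p)-\theta\log(1-p/\theta)$. Letting next $c\to0$ gives

$$\frac{p\,h(\omega)-D}c\ \to\ \frac{10\,p^3}{19(1-p)}\Big[0.95-\frac{p+(1-p)\log(1-p)}{p^3}\Big].$$

The fraction in the bracket is $0.918\ldots$ at $p=0.9$ and $0.972\ldots$ at $p=0.99$. So for small $c$, and then small $\epsilon$, $E'$ is negative near $0$, positive at $0.9$ and negative at $0.99$. We have shown:

**Theorem 2.** *Assume (H). If $c\ge1/\sqrt3$, then for every $\nu$ the function $E$ has exactly one local minimum on $[0,p_c]$. The evidence-tuned $Nk$ and $r/d$ then converge to deterministic limits. For every sufficiently small $c$ there is a two-point $\nu$ for which $E$ has at least two local minima.*

### 4.2 When the two methods agree

Call $\nu$ an *inverse Marchenko–Pastur law* if it is the law of a positive constant times $1/\xi$, where $\xi$ has the Marchenko–Pastur law with ratio $y\in(0,1)$.

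For the law of $\xi$, equation (9) with a point-mass population gives $g(p)=p/[(1-p)(1-yp)]$. Inverting the variable exchanges $p$ with $1-p$, and $\kappa$ with $1/g$. Hence $\kappa(p)\propto p(1+ap)/(1-p)$, with $a=y/(1-y)$. By (8),

$$D'(p)=\frac{ap}{1+ap},\qquad\frac{D(p)}p=1-\frac{\log(1+ap)}{ap}=h(D'(p)).\tag{23}$$

Both $E'$ and $R'$ now have the sign of $\omega-D'$. This changes once, from negative to positive, at $p=a/(a+c+ac)<p_c$. By (16) we always have $\mathcal R(q,g)\ge R(p(g))$, with equality only on the curve (12). So the two criteria have the same unique optimum. At that point $r/d\to(1-p)/(cp)=1/y$.

Conversely, fix $\nu$ and suppose that $\Delta=0$ for infinitely many $c$. For each such $c$, some $p\in\mathcal P$ gives a minimizer of $\mathcal R$. There $\partial_g\mathcal R=0$, because $g$ is unconstrained, and $\partial_q\mathcal R=0$ by (16). Hence $D'(p)=\omega(p)$. Since $\omega$ is strictly increasing in $c$, different values of $c$ give different $p$.

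If $p=p_c$, then $D'(p)=1$. This equation has finitely many solutions, because $D'$ is analytic on $[0,1]$ and $D'(0)=0$. All the remaining $p$ solve both equations (19), and so satisfy

$$D(p)=p\,h(D'(p)),\qquad0<D'(p)<1.\tag{24}$$

Let $p_0\in[0,1]$ be an accumulation point of these solutions. We can rewrite (24) as

$$\frac{D'\,(1-D/p)}{1-D'}=-\log(1-D').$$

The left side is meromorphic at $p_0$. If $D'(p_0)=1$, the right side would diverge logarithmically along the solutions, which a meromorphic function cannot do. Hence $D'(p_0)<1$.

It follows that $D-p\,h(D')$ is analytic at $p_0$, and so vanishes identically near $p_0$. In particular (24) holds on an open subinterval of $(0,1)$. Write $z=D'$ and differentiate, to get $z-h(z)=p\,h'(z)z'$. By (20) this is

$$p\,z'=z(1-z).$$

Thus $z=ap/(1+ap)$ for some $a>0$, and by analyticity this holds on all of $(0,1)$. Equation (8) now fixes $\kappa(p)$ up to a constant factor. That fixes the Stieltjes transform of $\nu$ up to a rescaling of $\lambda$, so $\nu$ is the law found above.

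**Theorem 3.** *Assume (H). If $\nu$ is an inverse Marchenko–Pastur law with ratio $y$, then for every $c$ the two limiting criteria have the same unique optimum, at which $r/d\to1/y$. For every other $\nu$, the price $\Delta$ is strictly positive for all but finitely many $c\in(0,\infty)$.*

### 4.3 The worst case

We next bound the loss at any $p\in\mathcal P$. By (13), such a point has $D(p)\ge p\,h(\omega)$, with equality unless $p=p_c$.

First, evidence maximization always improves on the best isotropic fit, whose loss is $R(0)$. Indeed, by (18), $D'\ge0$ and (20),

$$R(0)-R(p)=\int_0^p\frac{1-v}vD'(v)\,dv-J(p)\ \ge\ (1-p)h(\omega)-J(p)\ >\ \frac{cp^2}{2(1-cp)}-J(p)\ \ge\ 0.$$

Second, we claim that

$$\langle u^2\rangle\le p^2/p_c.\tag{25}$$

For $p=p_c$ this follows from $u\le1$. For $p<p_c$ we use $\ell'(z)\ge1/[2(1-z)]$, together with $\omega\le cp/(1-p)$ and (20):

$$\ell(p/p_c)-\ell(p)\ge-\frac12\log\Big(1-\frac{cp}{1-p}\Big)\ge h(\omega)=\frac{D(p)}p.$$

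Comparison with (22) gives $w\le p/p_c$, which is (25).

Let $\chi$ be the ratio of the largest to the smallest point in the support of $\nu$. The variable $z=u/p$ satisfies $z\ge1/\chi$, $\langle z\rangle=1$ and $\langle z^2\rangle\le1/p_c$. Moreover

$$\log(1/z)\le(1-p_cz)^2\log\chi+2/e.$$

This is trivial for $z\ge1$. For $z<1$, the first term on the right is at least $(1-2z)\log(1/z)$, and $z\log(1/z)\le1/e$. Averaging gives $\langle\log(p/u)\rangle\le(1-p_c)\log\chi+2/e$. Also, since $\log(1+c)\le c/\sqrt{1+c}$, we have $J(p)\le J(p_c)\le\sqrt{p_c}-p_c\le\frac14$. By (17), therefore,

$$R(p)\le(1-p_c)\log\chi+1.$$

To see that the coefficient is sharp, fix $\theta$ with $p_c<\theta<\min(1,1/c)$, and take $\nu=\theta\delta_1+(1-\theta)\delta_{1/\chi}$. At an evidence optimum we have $\theta\kappa/(1+\kappa)\le p\le p_c$, so $1+\kappa\le\theta/(\theta-p_c)$. Hence

$$R(p)\ge\log\theta+(1-\theta)\log\frac\chi{1+\kappa}\ge(1-\theta)\log\chi-O(1)\qquad(\chi\to\infty).$$

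Cross-validation can instead choose $q=p_c$ and $\kappa=\eta\chi$, with $\eta>0$ fixed and $\theta+\eta<\min(1,1/c)$. Then $u\ge\eta/(1+\eta)$ at both atoms, and $p\le\theta+\eta$. By (16) and (17), $\mathcal R$ stays bounded. Letting $\theta\downarrow p_c$ after $\chi\to\infty$ gives the last part of the following result.

**Theorem 4.** *Assume (H), and let $\nu$ have condition number at most $\chi$. Every $p\in\mathcal P$ satisfies*

$$R(p)<R(0),\qquad R(p)\le\frac c{1+c}\log\chi+1.$$

*For each fixed $c$, the supremum of the price over all such $\nu$ obeys*

$$\lim_{\chi\to\infty}\frac{\sup_\nu\Delta}{\log\chi}=\frac c{1+c}.$$

## 5 Classification accuracy

### 5.1 Nearly collinear data

The bad populations of section 4.3 have slightly more than $dn/(d+n)$ directions of large variance. We now show that this threshold also governs the error rate, at finite $n$ and $d$.

Fix $n\ge3$ and $1\le m<d$. In model A assume also $d<n(n-1)$; section 5.2 explains why. Take two equally likely Gaussian classes, with $n$ training samples each and

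$$\Sigma=\begin{pmatrix}A&0\\0&\epsilon^2B\end{pmatrix},\qquad\mu_\pm=(0,\pm\sqrt\epsilon\,v).\tag{26}$$

Here $A$ is $m\times m$, the matrices $A$ and $B$ are positive definite, and $v\ne0$. The Bayes error tends to zero as $\epsilon\to0$. Hyperparameters are tuned separately in each class, over all $k>0$ and $r\ge d$.

Write each sample as $(\zeta,\pm\sqrt\epsilon\,v+\epsilon\zeta')$, with Gaussian $\zeta,\zeta'$ that do not depend on $\epsilon$. We fix these variables for the training set, outside a null set. By bounded convergence it suffices to find the limit of the conditional error rate. The positive constants $c_1$ and $C$ below may change from line to line and depend on the training variables, but not on $\epsilon,k,r$.

Let $P={\rm diag}(I_m,\epsilon^{-1}I_{d-m})$ and $\tilde k=\epsilon^2k$. The quantities $\tilde W=PWP$, $\tilde W_i=PW_iP$ and $\tilde y_i=Py_i$ do not depend on $\epsilon$, and

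$$\tilde\Xi=P\Xi P=\tilde W+{\rm diag}(k^{-1}I_m,\tilde k^{-1}I_{d-m}).$$

We define $\tilde\Xi_i$ likewise.

**Two criteria for the error rate.**

*(a) If in both classes $s$ stays bounded, and the eigenvalues of $\tilde\Xi$ stay in a compact subset of $(0,\infty)$, then the error tends to $0$.*

In the coordinates $Px$, a test point is at distance $O(1)$ from the sample mean of its own class, and at distance of order $\epsilon^{-1/2}$ from the other. Apart from a common Jacobian, its density (2) stays bounded below for its own class and tends to zero for the other. The factor (3) has a positive limit. This proves (a).

*(b) If $m\ge2$, and in both classes $\tau=ks$ stays in a compact subset of $(0,\infty)$, then the error tends to $1/2$.*

Pass to a subsequence along which $(\tau,1/s)$ converges in both classes. Each $\log f$ then converges locally uniformly. The limit is a Student log-density, or an isotropic Gaussian one if $s\to\infty$. It is centred at $(\bar\zeta_\pm,0)$, where $\bar\zeta_\pm$ is the training average of $\zeta$.

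A test point converges to $(\zeta,0)$, whose law is the same for both classes. The limiting log-odds is real-analytic in $\zeta$. Unless it vanishes identically, it is almost surely nonzero. The limiting decision is then independent of the true class, and the error tends to $1/2$.

In model A the log-odds cannot vanish identically, because the two scores have distinct unique maximizers $\bar\zeta_\pm$. In model B the limiting log-scores have the form

$$-\tfrac12\gamma_\pm|\zeta+n\bar\zeta_\pm|^2-\tfrac12t_\pm|\zeta-\bar\zeta_\pm|^2+O(\log(2+|\zeta|)),\qquad \gamma_\pm=\frac d{(n+1)^2|\bar\zeta_\pm|^2},$$

for some $t_\pm\ge0$. Suppose they coincide. The vectors $\bar\zeta_\pm$ are linearly independent, so equality of the linear terms forces $t_\pm=n\gamma_\pm$. Equality of the quadratic terms then forces $|\bar\zeta_+|=|\bar\zeta_-|$, a null event. This proves (b).

**Evidence maximization.** Put $s_0=d+N$, $m_1=\min(m,n-1)$ and $m_2=\min(d,n-1)-m_1$. The matrix $W$ has $m_1$ eigenvalues of exact order 1 and $m_2$ of exact order $\epsilon^2$, and the rest vanish. This follows from interlacing with its diagonal blocks, and from the fact that its eigenvalues are at least $\epsilon^2$ times those of $\tilde W$. Our assumptions give

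$$s_0(m_1+m_2)>dN.\tag{27}$$

By (6), $2\Omega=s\log\det(I+kW)-dN\log\tau+O(1)$, uniformly in $r\ge d$. For $k\le1$ this gives

$$2\Omega\ge c_1\tau-dN\log\tau-C.\tag{28}$$

For $k\ge1$, the log-determinant equals $m_1\log k+m_2\log(1+\tilde k)+O(1)$, and is at least $c_1$. Splitting $s=s_0+(s-s_0)$ gives

$$2\Omega\ge(s_0m_1-dN)\log k+s_0m_2\log(1+\tilde k)+c_1s-dN\log s-C,\tag{29}$$

with equality up to $O(1)$ at $s=s_0$.

Suppose $s_0m>dN$. Then $m\ge2$, and $s_0m_1>dN$ by (27). Since $\Omega=O(1)$ at $(k,r)=(1,d)$, the bounds (28) and (29) confine the tuned $\tau$ to a compact set. Criterion (b) applies.

Suppose $s_0m<dN$. Then $m\le n-2$, by (27). The choice $\tilde k=1$, $r=d$ gives $2\Omega=(s_0m-dN)\log\epsilon^{-2}+O(1)$, which tends to $-\infty$. By (28), the tuned $k$ exceeds 1. Then (29) gives

$$(s_0m-dN)\log\tilde k+s_0m_2\log(1+\tilde k)+c_1s-dN\log s\le C.$$

By (27), this confines $\tilde k$ and $s$ to compact subsets of $(0,\infty)$. The upper-left block of $\tilde W$ is positive definite, and hence so is $\tilde W+{\rm diag}(0,I_{d-m})$. Criterion (a) applies.

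**Cross-validation.** By (4) and (6), uniformly in $r\ge d$,

$$2\Lambda=\frac1n\sum_i\big[\log\det\Xi_i+s'\log(1+T_i)\big]-d\log s'+O(1).\tag{30}$$

Note that $s'\ge d+2$ and $s'\le s\le2s'$.

Suppose $m\ge n-1$. The matrix $W_i$ has rank at most $n-2$. Its kernel therefore contains a unit vector $e$ that is supported on the first $m$ coordinates and does not depend on $\epsilon$. Thus $T_i\ge k(e\cdot y_i)^2\ge c_1k$. Also $\det\Xi_i\ge k^{-d}$. Since $s'\log(1+z/s')$ increases with $s'$ for $z>0$,

$$2\Lambda\ge(d+1)\log\Big(1+\frac{c_1ks'}{d+1}\Big)-d\log(ks')-C.$$

As $\Lambda=O(1)$ at $(k,r)=(1,d)$, the tuned $\tau$ stays in a compact set. Criterion (b) applies.

Suppose $m\le n-2$. The upper-left block of each $\tilde W_i$ is now positive definite. Let $\tilde\Lambda=2\Lambda-(d-m)\log\epsilon^2$, which is (30) with $\tilde\Xi_i$ in place of $\Xi_i$. It is $O(1)$ at $\tilde k=1$, $r=d$, and hence is bounded above at the tuned values.

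Put $k_1=\min(k,1)$. Boundedness of $W_i$ gives $\log(1+T_i)\ge c_1k_1$. Taking a Schur complement gives $\det\tilde\Xi_i\ge c_1k_1^{-m}\tilde k^{-(d-m)}$. Therefore

$$\tilde\Lambda\ge-(d-m)\log(\tilde k/k_1)+c_1s'k_1-d\log(s'k_1)-C.$$

Since $\tilde k/k_1=\max(\tilde k,\epsilon^2)$, for small $\epsilon$ the tuned $\tilde k$ is bounded below and $k_1=1$. So $\tilde\Xi_i$ and $\tilde\Xi$ are bounded above. To bound them below we distinguish two cases.

- If $d\le n-2$, then $\tilde\Xi_i\ge\tilde W_i$, which is positive definite.
- If $d>n-2$, take a unit vector $e\in\ker\tilde W_i$. Then $T_i\ge(e\cdot\tilde y_i)^2/(e^T\tilde\Xi_ie)\ge c_1\tilde k$. Splitting $s'=d+(s'-d)$ in (30) gives $\tilde\Lambda\ge m\log\tilde k+c_1s'-d\log s'-C$. So $\tilde k$ is bounded above, and $\tilde\Xi_i\ge\tilde W_i+c_1{\rm diag}(0,I_{d-m})$, which is positive definite.

In both cases $\tilde\Xi\ge\tilde\Xi_i\ge c_1I$. Then $\tilde\Lambda\ge c_1s'-d\log s'-C$, which bounds $s$. Criterion (a) applies, and we have proved:

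**Theorem 5.** *Fix $n\ge3$ and $1\le m<d$, and in model A assume $d<n(n-1)$. For the problem (26), as $\epsilon\to0$, the expected error rates have the following limits:*

| tuning method | error $\to0$ if | error $\to1/2$ if |
|---|---|---|
| evidence maximization | $m<dN/(d+N)$ | $m>dN/(d+N)$ |
| cross-validation | $m\le n-2$ | $m\ge n-1$ |

*In particular, for $dN/(d+N)<m\le n-2$ the evidence-tuned classifier falls to chance level, while the cross-validated classifier becomes error-free.*

For a single near-collinearity, $m=d-1$, the evidence threshold is $N>d(d-1)$. With $d=50$, cross-validation succeeds from 51 samples per class. The evidence-tuned model B is still at chance level with 2450.

The dimension count in (29) is of the same kind as the one that governs the existence of Student-likelihood scatter estimates [17].

### 5.2 Real data

The same count explains our restriction on model A. For any data-set, $W$ has rank at most $n-1$. So at $r=d$, as $k\to\infty$, equation (1) with $N=n$ gives

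$$2\Omega\le\big[n(n-1)-d\big]\log k+O(1).$$

*The evidence of model A is therefore unbounded whenever $d>n(n-1)$.* Model B, for which $N=n-1$, is not affected when $W$ has its generic rank $\min(d,n-1)$.

This condition can be checked against the fourteen real-data experiments in [1], with training set sizes rounded up as described there. Exactly three contain a class with $d>n(n-1)$, all at the 5% training fraction. Their reported error rates, in percent, are as follows.

| data-set | $d$ | training class sizes | majority baseline | model A | model B |
|---|---|---|---|---|---|
| Sonar | 60 | 5, 6 | 46.6 | 45.6 | 39.0 |
| Thyroid | 5 | 8, 2, 2 | 30.2 | 34.5 | 14.6 |
| Wine | 13 | 3, 4, 3 | 60.1 | 54.4 | 33.0 |

In these three experiments model A is near the baseline and well behind model B. In the other eleven the two models differ by at most 1.5 percentage points. The authors of [1] attributed the Thyroid and Wine results to nearly degenerate covariance matrices. The inequality $d>n(n-1)$ makes that diagnosis precise, and also singles out Sonar. We have not rerun the experiments.

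## 6 Discussion

We compared evidence maximization with likelihood cross-validation for the Wishart hyperparameters of a Gaussian classifier. Under (H), several of the results support the proposal of [1]. The two methods share one stationarity equation. The evidence optimum always beats an isotropic fit, and it is unique for $c\ge1/\sqrt3$. For small $p$ we have $h(\omega)\approx\omega/2$ and $D/p\approx D'/2$, so the two equations (19) coincide to leading order. This suggests why the methods can look alike in experiments with $d\gg n$, where $p\le p_c$ is small.

Exact agreement at all sample ratios, however, characterizes the spectra that the prior itself generates. The largest losses occur for nearly low-rank populations. In the setting of Theorem 5, the evidence exploits such structure below rank $dN/(d+N)$ and misses it above, whereas cross-validation exploits it up to rank $n-2$.

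This loss can be avoided cheaply. By (4) and (5), one diagonalization of $W$ suffices to evaluate $\Lambda$ for all $(k,r)$, an updating device used in [10, 11]. Section 3.2 shows that the right-hand side of (14), which involves only the eigenvalues of $W$, already gives the correct high-dimensional limit.

We have not found the smallest $c$ for which uniqueness holds for every population, nor treated the equality case $m=dN/(d+N)$ of Theorem 5. Non-Gaussian data, and cross-validation of the error rate itself, also remain open.
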